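# A SHORT PROOF OF A CORRECTED ERROR ESTIMATE FOR THE SIMPLIFIED GENERALIZED GAUSS-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahale and Nair (2009) stated an order optimal error estimate, under a general source condition, for a regularized Gauss-Newton method whose derivative is frozen at the initial guess. We give a short proof, based on one inequality for the quantity tested by the stopping rule. Their convexity assumption is not needed. We assume explicitly two conditions that their proof also uses: the filter satisfies $\lambda g_\alpha(\lambda)\le1$, and the first regularization parameter is not too small relative to the initial error and the noise level. We obtain their constants when the stopping parameter $\tau$ exceeds an explicit threshold. For smaller admissible $\tau$ we lose at most a factor $\sqrt{\mu_1}$, where $\mu_1$ bounds the ratio of consecutive regularization parameters. Examples show that the estimate is false if any one of these amendments is omitted.

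## 1. Introduction

Let $X$ and $Y$ be Hilbert spaces and let $F:D(F)\subset X\to Y$. This paper concerns the stable approximation of the solution $x^\dagger$ of a nonlinear ill-posed equation
$$F(x)=y$$
from data $y^\delta$ with $\|y-y^\delta\|\le\delta$, where $\delta>0$. Regularized Newton methods start from a guess $x_0$ and regularize the successive linearized equations, using parameters $\alpha_k$ such that
$$\alpha_k>0,\qquad 1\le\frac{\alpha_k}{\alpha_{k+1}}\le\mu_1,\qquad \lim_{k\to\infty}\alpha_k=0. \tag{1.1}$$

Bakushinskii introduced the iteratively regularized Gauss-Newton method in [1], and its version with general filter functions $g_\alpha$ in [2]. For the former, rates under the discrepancy principle were proved by Blaschke, Neubauer and Scherzer [3] for Hölder source conditions, by Hohage [4] for logarithmic ones, and by Langer and Hohage [8] for general ones. For the latter, Kaltenbacher [7] proposed a stopping rule that tests both the residual and the linearized residual.

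Mahale and Nair [10] froze the derivative at $A:=F'(x_0)$. Their iteration is
$$x_{k+1}^\delta=x_0-g_{\alpha_k}(A^*A)A^*\big[F(x_k^\delta)-y^\delta-A(x_k^\delta-x_0)\big],\qquad x_0^\delta:=x_0. \tag{1.2}$$
With
$$d_k:=\max\big\{\|F(x_k^\delta)-y^\delta\|,\ \|F(x_k^\delta)-y^\delta+A(x_{k+1}^\delta-x_k^\delta)\|\big\},$$
their stopping index is
$$k_\delta:=1+\min\{k\ge0:\ d_k\le\tau\delta\}, \tag{1.3}$$
where $\tau>1$ is taken sufficiently large. Their main result [10, Theorem 3.6] is the order optimal estimate
$$\|x_{k_\delta}^\delta-x^\dagger\|\le\eta\,\rho\sqrt{\psi^{-1}(\kappa\delta^2/\rho^2)}, \tag{1.4}$$
in notation recalled in Section 2. Later, Jin [5] analysed frozen methods under an a posteriori rule proposed in that paper, and Mahale and Dadsena [9] studied the method in Hilbert scales.

### 1.1. The new proof and the corrected statement

The proof in [10] passes through three lemmas, a proposition and an application of Jensen's inequality. One lemma extracts information from the stopping rule before termination. Another converts the rule into bounds for two consecutive nonlinear residuals.

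We observe instead that $d_k$ differs from a simple quantity $p_k$ by at most $\delta+C_0p_k$, where $C_0$ measures the nonlinearity (Lemma 3.1). Before termination, this bounds $\delta$ by a multiple of $p_k$, which drives a short induction. At termination, it bounds $p_k$ by a multiple of $\delta$, and a scalar inequality finishes the proof. We never evaluate $F$ at the final iterate, and we use no convexity.

The error decomposition and the quantity controlled by the induction come from [7, 10], and Lemma 3.1 develops the estimate (3.20) of [10]. The scalar inequality splits the spectrum at the a priori optimal parameter. This is a standard device of the linear theory (cf. [11]), and Jin and Tautenhahn [6] use a related comparison for Newton methods. Our proof relies only on the spectral calculus of self-adjoint operators.

Read literally, Theorem 3.6 of [10] is false, so we prove it with the following amendments.

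1. We require $\lambda g_\alpha(\lambda)\le1$.
2. We require that $\alpha_0$ is not too small; see (2.5) and (3.5).
3. For $\tau$ below the threshold (3.7), we allow $\sqrt{\mu_1}\,\eta$ in place of $\eta$.

The first two conditions are used in the proof in [10] but do not follow from its hypotheses. Section 3.3 shows that no amendment can be omitted.

## 2. Basic assumptions

We begin with the smoothness of the initial error.

**Assumption 2.1.** For some $M\ge\max\{\|A\|^2,\alpha_0\}$, some $\rho>0$ and some continuous, strictly increasing function $\varphi$ on $[0,M]$ with $\varphi(0)=0$,
$$x_0-x^\dagger=\varphi(A^*A)^{1/2}w,\qquad\|w\|\le\rho .$$

The function $\psi(t):=t\varphi^{-1}(t)$ is then strictly increasing, and $\psi(\varphi(\lambda))=\lambda\varphi(\lambda)$. In [10] it is also required to be convex.

**Assumption 2.2.** The ball $B:=\{x\in X:\|x-x_0\|<r\}$, where $r>0$ and $r\ge2\|x_0-x^\dagger\|$, lies in $D(F)$. For some $C_0\ge0$,
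$$\|F(x)-F(x^\dagger)-A(x-x^\dagger)\|\le C_0\|A(x-x^\dagger)\|,\qquad x\in B. \tag{2.1}$$

The condition imposed in [10] is
$$F'(v)=R_u^vF'(u),\qquad\|I-R_u^v\|\le C_0,\qquad u,v\in B. \tag{2.2}$$
It gives $\|(F'(v)-A)h\|\le C_0\|Ah\|$ for all $h\in X$, and hence (2.1) by the mean value inequality.

**Assumption 2.3.** The sequence $(\alpha_k)$ satisfies (1.1), and $\varphi(\alpha_k)\le\mu_2\varphi(\alpha_{k+1})$ for some $\mu_2\ge1$ and all $k\ge0$.

**Assumption 2.4.** The functions $g_\alpha$ are piecewise continuous, and there are $\omega,\omega_1,c_0>0$ such that, for $\alpha,\lambda\in(0,M]$,

(i) $|1-\lambda g_\alpha(\lambda)|\sqrt{\varphi(\lambda)}\le\omega\sqrt{\varphi(\alpha)}$,

(ii) $|1-\lambda g_\alpha(\lambda)|\sqrt{\lambda\varphi(\lambda)}\le\omega_1\sqrt{\alpha\varphi(\alpha)}$,

(iii) $\sqrt\lambda\,g_\alpha(\lambda)\le c_0/\sqrt\alpha$,

(iv) $0\le\lambda g_\alpha(\lambda)\le1$.

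In place of (iv), [10] lists $|1-\lambda g_\alpha(\lambda)|\le1$, but (iv) is what is used to derive (3.30) and (3.53) there. It holds for all four filters considered in [10]: ordinary and iterated Tikhonov regularization, regularized singular value decomposition, and asymptotical regularization.

Put
$$q:=\sqrt{\mu_1\mu_2},\qquad\theta_k:=\rho\sqrt{\alpha_k\varphi(\alpha_k)},$$
so that $\theta_k\le q\theta_{k+1}$ and $\theta_k\to0$. We keep the constants of [10]:
$$c_1:=\frac1{\tau-1},\qquad c_2:=\frac{1+C_0}{\tau-1},\qquad b:=q(c_2+C_0)=\frac{q(1+C_0\tau)}{\tau-1},$$
$$C_1:=\frac{q\omega_1(1+c_1)}{1-b},\qquad \beta:=\frac1{\omega_1c_1+c_2C_1}=\frac{\tau(1-qC_0)-1-q}{\omega_1(1+q)},\qquad\kappa:=\max\{1,\beta^2\}. \tag{2.3}$$

**Assumption 2.5.** We have $\tau>1$, $b<1$, and
$$2\big[\omega+c_0(1/\beta+C_0C_1)\big]\rho\sqrt{\varphi(\alpha_0)}<r, \tag{2.4}$$
$$\|A(x_0-x^\dagger)\|\le C_1\theta_0. \tag{2.5}$$

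The inequality $b<1$ is the condition $C_0<(\tau-1-q)/(\tau q)$ of [10], and it implies $C_0<1/q\le1$. Condition (2.4) is the second inequality of [10, (3.25)]. The first inequality there reads $\sqrt M\,r\le2C_1\rho$, and its only purpose is to supply (2.5). It does so if $\alpha_0\varphi(\alpha_0)\ge1$, but not in general. We therefore assume (2.5) instead.

Finally, let $\sigma:=(1+\tau)/(1-C_0)$. The constant in (1.4), defined in [10] for $C_0<1/2$, is
$$\eta=1+(1+C_0)\sigma_0+\frac{c_0}{\beta}(1+C_0\sigma_0),\qquad\sigma_0:=\frac{\sigma}{1-2C_0}. \tag{2.6}$$

## 3. Error analysis

### 3.1. Background results

Let Assumptions 2.1–2.5 hold. Write
$$e_k:=x_k^\delta-x^\dagger,\quad G_k:=g_{\alpha_k}(A^*A)A^*,\quad u_k:=(I-G_kA)e_0,\quad z_k:=F(x_k^\delta)-y^\delta-Ae_k .$$
Then (1.2) becomes
$$e_{k+1}=u_k-G_kz_k. \tag{3.1}$$
By the spectral calculus, Assumptions 2.1 and 2.4 give
$$\|u_k\|\le\omega\rho\sqrt{\varphi(\alpha_k)},\qquad\|Au_k\|\le\omega_1\theta_k,\qquad\|G_k\|\le\frac{c_0}{\sqrt{\alpha_k}},\qquad0\le AG_k\le I. \tag{3.2}$$

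The following lemma identifies what the stopping rule measures.

**Lemma 3.1.** *Let $x_k^\delta\in B$ and $p_k:=\max\{\|Ae_k\|,\|Au_k\|\}$. Then*
$$|d_k-p_k|\le\|z_k\|\le\delta+C_0p_k. \tag{3.3}$$

*Proof.* By (3.1), the two vectors in the definition of $d_k$ are
$$Ae_k+z_k\qquad\text{and}\qquad Ae_{k+1}+z_k=Au_k+(I-AG_k)z_k .$$
Since $\|I-AG_k\|\le1$, they lie within $\|z_k\|$ of $Ae_k$ and $Au_k$, respectively. This gives the first inequality. The second follows from (2.1) and $\|y-y^\delta\|\le\delta$. ∎

**Proposition 3.2.** *The index $k_\delta$ is well defined and finite. Moreover, $x_k^\delta\in B$ for $0\le k\le k_\delta-1$, and $\beta\delta<\theta_k$ for $0\le k\le k_\delta-2$.*

*Proof.* By (2.5), the statement
$$x_k^\delta\in B,\qquad\|Ae_k\|\le C_1\theta_k \tag{3.4}$$
holds for $k=0$. Suppose that it holds for some $k$ with $d_k>\tau\delta$. Since $\omega_1\le C_1$, we have $p_k\le C_1\theta_k$. By (3.3), $\tau\delta<\delta+(1+C_0)p_k$. Hence
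$$\delta<c_2C_1\theta_k\le\theta_k/\beta,\qquad\|z_k\|\le(c_2+C_0)C_1\theta_k .$$
Now (3.1) and (3.2) give
$$\|Ae_{k+1}\|\le\omega_1\theta_k+\|z_k\|\le(q\omega_1+bC_1)\theta_{k+1}\le C_1\theta_{k+1}$$
and, with (2.4),
$$\|e_{k+1}\|\le\big[\omega+c_0(c_2+C_0)C_1\big]\rho\sqrt{\varphi(\alpha_k)}<r/2 .$$
As $\|e_0\|\le r/2$, statement (3.4) holds for $k+1$.

Thus (3.4) persists as long as $d_k>\tau\delta$, and each such step has $\beta\delta<\theta_k$. Since $\theta_k\to0$, the iteration stops. ∎

### 3.2. Main theorem

**Theorem 3.3.** *Let Assumptions 2.1–2.5 hold, and let $\kappa\delta^2/\rho^2\le M\varphi(M)$, so that the right side of (1.4) is defined. If $k_\delta=1$, assume also that*
$$\beta\delta\le\theta_0. \tag{3.5}$$
*Then*
$$\|x_{k_\delta}^\delta-x^\dagger\|\le\eta_*\,\rho\sqrt{\psi^{-1}(\kappa\delta^2/\rho^2)},\qquad\eta_*:=1+\frac\sigma{\sqrt\kappa}+\frac{c_0\sqrt{\mu_1}}\beta(1+C_0\sigma). \tag{3.6}$$
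*If $C_0<1/2$, as in [10], then $\eta_*\le\sqrt{\mu_1}\,\eta$. If in addition*
$$\tau\ge\frac{(1+q)\,[1+\omega_1(1+c_0)]}{1-qC_0}, \tag{3.7}$$
*then $\eta_*\le\eta$, so (1.4) holds with its original constants.*

*Proof.* Choose $\alpha\in(0,M]$ with $\rho^2\alpha\varphi(\alpha)=\kappa\delta^2$. Then
$$E:=\rho\sqrt{\psi^{-1}(\kappa\delta^2/\rho^2)}=\rho\sqrt{\varphi(\alpha)}=\delta\sqrt{\kappa/\alpha}.$$
Let $n:=k_\delta-1$. Since $d_n\le\tau\delta$, Lemma 3.1 gives
$$\|Au_n\|\le p_n\le\sigma\delta,\qquad\|z_n\|\le(1+C_0\sigma)\delta .$$
We estimate the two terms of $e_{k_\delta}=u_n-G_nz_n$.

We have $u_n=\varphi(A^*A)^{1/2}\tilde w$, where $\tilde w:=(I-G_nA)w$ has norm at most $\rho$. Considering $\lambda\le\alpha$ and $\lambda>\alpha$ separately shows that $\varphi(\lambda)\le\varphi(\alpha)+\lambda\varphi(\lambda)/\alpha$. Therefore
$$\|u_n\|^2=\langle\varphi(A^*A)\tilde w,\tilde w\rangle\le\rho^2\varphi(\alpha)+\frac{\|Au_n\|^2}\alpha\le\Big(1+\frac{\sigma^2}\kappa\Big)E^2. \tag{3.8}$$

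Next let $m:=\max\{n-1,0\}$. By Proposition 3.2 or (3.5), $\beta\delta\le\theta_m$. So $\beta\delta/\sqrt{\alpha_m}$ is at most $\rho\sqrt{\varphi(\alpha_m)}\le E$ if $\alpha_m\le\alpha$, and at most $\beta\delta/\sqrt\alpha\le E$ otherwise. Since $\alpha_n\ge\alpha_m/\mu_1$,
$$\|G_nz_n\|\le\frac{c_0\sqrt{\mu_1}\,(1+C_0\sigma)\delta}{\sqrt{\alpha_m}}\le\frac{c_0\sqrt{\mu_1}}\beta(1+C_0\sigma)E. \tag{3.9}$$
Together, (3.8) and (3.9) prove (3.6).

It remains to compare constants. The bound $\eta_*\le\sqrt{\mu_1}\,\eta$ follows termwise from (2.6). By (2.3), condition (3.7) means $\beta\ge1+c_0$, and then $\sqrt\kappa=\beta$. Also, $b<1$ gives
$$\sqrt{\mu_1}\,(1+C_0\sigma)\le\frac{q(1+C_0\tau)}{1-C_0}<\sigma .$$
So under (3.7) we have $\eta_*\le1+(1+c_0)\sigma/\beta\le1+\sigma\le\eta$. ∎

**Remark 3.4.** The factor $\sqrt{\mu_1}$ appears because the last failed test controls $\alpha_{k_\delta-2}$, whereas $x_{k_\delta}^\delta$ is computed with $\alpha_{k_\delta-1}$. In [10], inequality (3.21) is proved for $k<k_\delta$ and then applied also at $k=k_\delta$.

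### 3.3. Necessity of the amendments

The proof is now complete. This subsection only justifies the form of the statement. In each example all the listed hypotheses of [10, Theorem 3.6] hold, and exactly one of (3.7), (3.5), Assumption 2.4(iv) and (2.5) is responsible for the failure of the estimate.

Let $X=Y$ be real $\ell^2$, with orthonormal basis $v_0,v_1,\dots$. For $0<\alpha_0<1$ and $L\in\{1,2\}$, take
$$M=\rho=1,\qquad\varphi(\lambda)=\lambda^{1/6},\qquad\alpha_k=64^{-k}\alpha_0,\qquad Av_0=v_0,\qquad Av_{k+1}=\sqrt{\alpha_k}\,v_{k+1},$$
$$g_\alpha(\lambda)=\begin{cases}L/\alpha,&\lambda\le\alpha,\\ 1/\lambda,&\lambda>\alpha,\end{cases}\qquad x_0=0,\qquad x^\dagger=-v_0,\qquad r=2C_1 .$$
Then $\psi(t)=t^7$ is convex, $\mu_1=64$, $\mu_2=2$, $q=8\sqrt2$, and $u_k=0$ for all $k$. Assumption 2.4(i)–(iii) holds with $\omega=\omega_1=1$ and $c_0=L$, and $|1-\lambda g_\alpha(\lambda)|\le1$.

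Whenever $b<1$, both inequalities of [10, (3.25)] hold. The first is an equality. For the second, note that $C_1\ge q>5$, so the bracket in (2.4) is at most $1+2(1+C_1/q)<C_1$.

**Example 3.5.** Let $F=A$, $L=1$, $C_0=10^{-4}$, $\tau=13$ and $\delta=1/13$. Then $b<1$, $C_1>200$, $18<1/\beta<18.5$, $\kappa=1$ and $\eta<34$. The right side of (1.4) is $\eta\delta^{1/7}<34$.

(a) *The constant $\eta$ can fail below the threshold (3.7).* Take $\alpha_0=2^{-12}$ and $y^\delta=y+\delta v_2$. Then $\theta_0=2^{-7}$, so (2.5) and (3.5) hold. We have $d_0>1=\tau\delta$ and $d_1\le2\delta$. Hence $k_\delta=2$, and
$$\|e_2\|=\delta/\sqrt{\alpha_1}=512/13>39 .$$

(b) *Condition (3.5) cannot be dropped.* Replace $x^\dagger$ by $0$, so that (2.5) holds, and take $y^\delta=\delta v_1$. Then $k_\delta=1$ and $\|e_1\|=\delta/\sqrt{\alpha_0}$, which is unbounded as $\alpha_0\to0$.

**Example 3.6.** Let $S$ be the shift $Sv_k=v_{k+1}$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[1,\infty)$, and satisfies $t|\chi'(t)|\le1/20$. A slowly increasing function of $\log t$ will do. Put
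$$N(z):=\tfrac1{16}\chi(\|z\|)Sz,\qquad F(x):=Ax+N(Ax).$$
Then $F'(0)=A$ and $\|16N'(z)-\chi(\|z\|)S\|\le1/20$. Consequently
$$\|N'(z)\|\le1.05/16,\qquad\|N'(z)-N'(\tilde z)\|\le1.1/16 .$$
So $F$ is injective, and (2.2) holds with $R_u^v=(I+N'(Av))(I+N'(Au))^{-1}$ and $C_0=3/40>1.1/14.95$. Take $\tau=100$, so that $b<1$, and let $y^\delta=y$.

If $x=0$ or $\|Ax\|\ge1$, then $F(x)=(I+S/16)Ax$. This applies to $x^\dagger$, so $z_k=SAe_k/16$ whenever $x_k^\delta$ is such a point. Induction using (3.1) shows that every iterate is such a point and that
$$Ae_k=(-L/16)^kv_k,\qquad d_k=\tfrac{\sqrt{257}}{16}\,(L/16)^k .$$
In particular, $k_\delta$ is finite.

(a) *The bound $\lambda g_\alpha(\lambda)\le1$ cannot be dropped.* Take $L=2$ and $\alpha_0=1/64$. Then $\theta_0=1/q$, so (2.5) holds, and (3.5) holds for small $\delta$. But $e_k=(-1)^kv_k$, so $\|e_{k_\delta}\|=1$ for every $\delta>0$.

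(b) *Condition (2.5) cannot be dropped.* Take $L=1$ and $\delta=\theta_0/\beta=\alpha_0^{7/12}/\beta$, so that (3.5) holds, and let $\alpha_0\to0$. Then $16^{-k_\delta}$ is of exact order $\delta$. Hence $\|e_{k_\delta}\|=2^{-k_\delta-3}/\sqrt{\alpha_0}$ is of exact order $\alpha_0^{7/48-1/2}$ and tends to infinity, while the right side of (1.4) tends to zero.

## 4. Concluding remarks

The analysis of the method (1.2) under the rule (1.3) reduces to inequality (3.3), used in one direction before termination and in the other at termination. Theorem 3.3 gives the rate of Mahale and Nair for their whole range of $\tau$ and $C_0$, and gives their constants under (3.7). The conditions added to their statement are used in their own proof, and Examples 3.5 and 3.6 show that they cannot be omitted. In other respects the hypotheses are weaker: $\psi$ need not be convex, and (2.2) is replaced by its consequence (2.1).
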